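# A short proof of asymptotic normality for aggregated cumulative covariances in subexponential dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Xu, Zhou and Zhu (2023) state that their aggregated cumulative covariance statistic is asymptotically normal under the null hypothesis, however fast the dimension $p$ grows with the sample size $n$. We give a short proof for continuous covariates when $\log p=o(n)$, under their Hall-type condition and a corrected form of their moment condition. No bound on $p$ is needed for covariates that are independent, are $m$-dependent with $m$ fixed, or have Gaussian copulas. The fifth-order Hoeffding decomposition is replaced by one orthogonality relation and the inequality $D\le 9R\log(1/R)$ between the Hoeffding and Blum–Kiefer–Rosenblatt coefficients. We do not settle arbitrary dependence in exponentially large dimension. The original proof does not settle it either, because it omits the term that our inequality controls. Counterexamples show that the moment condition needs correcting and that the studentized statistic needs a growth condition, for which $p=o(n^2)$ suffices.

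**Key words:** Conditional mean independence; cumulative covariance; high dimension; Hoeffding's $D$.

## 1 Introduction

Before regressing a response $Y\in\mathbb R$ on covariates $\mathbf x=(X_1,\ldots,X_p)^{\mathrm T}$, one may ask whether any covariate affects its mean. A model-free formulation suited to large $p$ is

$$H_0':\ E(Y\mid X_s)=E(Y)\ \text{ almost surely, for } s=1,\ldots,p. \tag{1.1}$$

Zhong and Chen (2011) studied the corresponding problem in linear models. Zhang et al. (2018) tested (1.1) by summing martingale difference divergences. Li et al. (2023) summed the cumulative covariances of Zhou et al. (2020), which gives a test depending on the covariates only through their ranks.

The main result of Li et al. (2023), their Theorem 2, is the asymptotic normality of this sum under $H_0'$. Theirs is the only proof we know. It symmetrizes a kernel of order five, computes its projections, compares their variances, and applies the martingale method of Hall (1984) to the leading term. The present paper does the following.

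- We reach the leading term without symmetrizing the kernel or computing its higher projections. The summands of the remainder are orthogonal unless they share three observations.

- We control the remainder by a bivariate inequality. It accounts for a term that is missing from the original calculation.

- We show that the original theorem is false as literally stated. Its moment condition must be centered at $E(Y)$, as in the original proof, or otherwise strengthened.

With that correction, our result still falls short of the original statement in one respect. Besides the moment and Hall-type conditions, it requires condition (2.6) below. This condition is automatic if $\log p=o(n)$, and it holds for every $p$ in several standard dependence models. It is also weaker than a bound that Lemma 1 of Li et al. (2023) implies but that their proof does not establish.

Section 2 states the results, Section 3 compares them with the original statements, and Section 4 describes what remains open. The proofs are in the supplement, where Sections S.1–S.3 give the whole proof of the main theorem.

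## 2 The Test Statistic and Its Null Distribution

### 2.1 The statistic revisited

Let $\mathbf z_i=(\mathbf x_i,Y_i)$ be independent copies of $(\mathbf x,Y)$, whose law and dimension may depend on $n$. Limits are taken as $n\to\infty$. As in Li et al. (2023), each $X_s$ has a continuous distribution function $F_s$. Write $(n)_m=n(n-1)\cdots(n-m+1)$ and $N=n(n-1)/2$. A sum over a tuple in parentheses runs over distinct indices, and $C$ is a generic constant free of $n$ and $p$.

With $\psi(a,b,c)=I(a<c)-I(b<c)$, the statistic is

$$T_{n,p}=\frac1{4(n)_5}\sum_{s=1}^p\sum_{(i,j,k,l,r)}(Y_i-Y_j)(Y_k-Y_l)\,\psi(X_{is},X_{js},X_{rs})\,\psi(X_{ks},X_{ls},X_{rs}). \tag{2.1}$$

Put $e_i=Y_i-E(Y)$, $U_{is}=F_s(X_{is})$ and $K_1(u,v)=u^2+v^2-2\max(u,v)+2/3$. Define

$$V_{ik}=\sum_{s=1}^pK_1(U_{is},U_{ks}),\qquad S^2=\tfrac14E(e_1^2e_2^2V_{12}^2).$$

Under $H_0'$, this is the normalization of Li et al. (2023).

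### 2.2 Two coefficients of dependence

Let $f_{is}(u)=I(U_{is}<u)-u$ and $G_{ikr}=\sum_sf_{is}(U_{rs})f_{ks}(U_{rs})$. For distinct $i,k,r$, direct integration gives

$$E(G_{ikr}\mid\mathbf x_i,\mathbf x_k)=\sum_{s=1}^p\int_0^1f_{is}(u)f_{ks}(u)\,du=V_{ik}/2. \tag{2.2}$$

Set $\Delta_{st}(u,v)=E\{f_{1s}(u)f_{1t}(v)\}$. The coefficients of Hoeffding (1948b) and Blum et al. (1961) for the pair $(X_s,X_t)$ are

$$D_{st}=E\{\Delta_{st}(U_{1s},U_{1t})^2\},\qquad R_{st}=\int_0^1\!\!\int_0^1\Delta_{st}(u,v)^2\,du\,dv.$$

In particular, $D_{ss}=1/30$ and $R_{ss}=1/90$. Write $\mathcal D=\sum_{s,t}D_{st}$ and $\mathcal R=\sum_{s,t}R_{st}$. Expanding the squares and integrating over $\mathbf x_1,\mathbf x_2$ first, we find

$$E(G_{123}^2)=\mathcal D,\qquad E(V_{12}^2)=4\mathcal R,\qquad \mathcal R\ge p/90. \tag{2.3}$$

### 2.3 Asymptotic null distribution

**Assumption 1.** There are constants $c_0,C_0$ such that, almost surely,
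$$0<c_0\le E(e_1^2\mid\mathbf x_1)\le E^{1/2}(e_1^4\mid\mathbf x_1)\le C_0<\infty.$$

Li et al. (2023) state this with $Y-E(Y\mid\mathbf x)$ in place of $Y-E(Y)$. The two versions coincide when $E(Y\mid\mathbf x)=E(Y)$, and theirs implies ours whenever $E(Y\mid\mathbf x)-E(Y)$ is uniformly bounded. By (2.3), Assumption 1 gives

$$c_0^2\,\mathcal R\le S^2\le C_0^2\,\mathcal R. \tag{2.4}$$

The first lemma compares $T_{n,p}$ with $\widehat T_{n,p}=N^{-1}\sum_{i<k}e_ie_kV_{ik}/2$.

**Lemma 1.** *Under $H_0'$ and Assumption 1, $E(T_{n,p}-\widehat T_{n,p})^2\le Cn^{-3}\mathcal D$.*

Let $pd$ be the number of ordered pairs $(s,t)$, including those with $s=t$, for which $X_s$ and $X_t$ are dependent. Thus $1\le d\le p$.

**Lemma 2.** *Every pair of variables with continuous margins satisfies $D_{st}\le9R_{st}\log(1/R_{st})$, where the right side is zero if $R_{st}=0$. Consequently,*

$$\mathcal D\le9\mathcal R\log(pd/\mathcal R)\le9\mathcal R\log(90d). \tag{2.5}$$

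The next assumption is Assumption 2 of Li et al. (2023), unchanged.

**Assumption 2.** $E(V_{12}V_{23}V_{34}V_{41})/E^2(V_{12}^2)\to0$ and $E(V_{12}^4)/\{nE^2(V_{12}^2)\}\to0$.

**Theorem 1.** *Let $H_0'$ and Assumptions 1 and 2 hold, and let*

$$\mathcal D=o(n\mathcal R). \tag{2.6}$$

*Then $N^{1/2}T_{n,p}/S$ converges in distribution to the standard normal law. Each of the following implies (2.6):*

*(a) $\log d=o(n)$. This holds for arbitrary dependence if $\log p=o(n)$, and for arbitrary $p$ if $\mathbf x$ is $m$-dependent with $\log(m+1)=o(n)$.*

*(b) The pairs of distinct covariates have copula densities bounded by one constant.*

*(c) Every pair of covariates has a Gaussian copula.*

To carry out the test one must estimate $S$. Let $\widehat U_{is}=n^{-1}\sum_jI(X_{js}<X_{is})$ and $\widehat V_{ij}=\sum_sK_1(\widehat U_{is},\widehat U_{js})$. The estimator of Li et al. (2023) is

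$$S_{n,p}^2=\frac1{4c_n(n)_2}\sum_{(i,j)}(Y_i-\overline Y)^2(Y_j-\overline Y)^2\,\widehat V_{ij}^2,\qquad c_n=\{(1-n^{-1})^2+n^{-2}\}^2.$$

**Theorem 2.** *Let $H_0'$ and Assumptions 1 and 2 hold, and let $p=o(nS)$, as is the case when $p=o(n^2)$. Then $S_{n,p}/S\to1$ in probability, and $N^{1/2}T_{n,p}/S_{n,p}$ is asymptotically standard normal.*

## 3 Comparison with the Original Statements

This section explains why our hypotheses differ from the original ones. Nothing in it is used in the proofs.

Throughout, $\varepsilon$ is a symmetric random sign independent of $\mathbf x$. In Sections 3.1 and 3.2 the covariates are independent and uniform on $[0,1]$, and $p\to\infty$. Assumption 2 then holds, because $E(V_{12}^2)=2p/45$ and its two numerators are $O(p)$ and $O(p^2)$.

### 3.1 The moment condition

Take $p=n$ and

$$Y=\varepsilon+p^2I(X_1<p^{-2})\operatorname{sgn}(X_2-1/2)\operatorname{sgn}(X_3-1/2).$$

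Then $H_0'$ holds. So does the original moment condition, since $Y-E(Y\mid\mathbf x)=\varepsilon$. The coordinates $s\ge4$ alone give $S^2\ge(1+p^2)^2(p-3)/90$.

With probability at least $1-1/n$, however, $Y_i=\varepsilon_i$ for all $i$. Theorem 1 applied to $\varepsilon$ therefore gives $N^{1/2}T_{n,p}=O_P(p^{1/2})$. Hence $N^{1/2}T_{n,p}/S\to0$ in probability, contrary to the literal statement of the original Theorem 2.

### 3.2 The variance estimator

Take $Y=\varepsilon$, so that $S^2=p/90$. For each $s$, the $\widehat U_{is}$ are a permutation of $0,1/n,\ldots,(n-1)/n$. Their squares have average $(n-1)(2n-1)/(6n^2)$, and the maxima of distinct pairs have average $(2n-1)/(3n)$. Thus

$$\frac1{(n)_2}\sum_{(i,j)}\widehat V_{ij}=-\frac{p(n-1)}{3n^2}.$$

Since $|Y_i-\overline Y|\ge1-|\overline Y|$, Jensen's inequality gives $S_{n,p}^2/S^2\ge\{5/2+o_P(1)\}p/n^2$. If $p/n^2\to\infty$, the studentized statistic tends to zero in probability. The original Theorem 3 therefore needs a growth condition.

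### 3.3 The omitted term

Both factors $\psi$ in (2.1) use the same threshold $X_{rs}$, and this is how $G_{ikr}$ arises. In Section S.3 of their supplement, Li et al. (2023) give a third projection that lacks this term. They also bound the fifth projection using two independent thresholds.

To see the consequence, take $Y=\varepsilon$ and any law for $\mathbf x$ with continuous margins. Let $h$ be the symmetrized kernel of (2.1), and let $\xi_k=\operatorname{var}\{E(h\mid\mathbf z_1,\ldots,\mathbf z_k)\}$. Formula (S.1) below gives $\xi_2=\mathcal R/100$ and

$$E(Y_1Y_2h\mid\mathbf x_1,\mathbf x_2,\mathbf x_3)=(G_{123}+V_{12}-V_{13}/2-V_{23}/2)/30.$$

Hence $30\xi_3^{1/2}\ge\mathcal D^{1/2}-4\mathcal R^{1/2}$. Their Lemma 1, which asserts $\xi_3=O(\xi_2)$, thus contains the claim $\mathcal D=O(\mathcal R)$. This is stronger than (2.6).

That claim cannot be proved one pair at a time, because $D_{st}/R_{st}$ is unbounded. We show this with a Riesz product, a device used in discrepancy theory by Halász (1981). Fix $m$, let $q\ge3$ be an integer, and let $\theta_1,\ldots,\theta_m$ be independent and uniform on $[0,1]$. Given these phases, let $(U,U')$ have density

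$$\prod_{k=1}^m\left[1+\cos\{2\pi(q^ku+q^{m+1-k}v+\theta_k)\}\right]\quad\text{on }[0,1]^2.$$

Its nonconstant Fourier terms are indexed by the nonzero $\eta\in\{-1,0,1\}^m$. They have modulus $2^{-|\eta|}$, where $|\eta|=\sum_k|\eta_k|$, and frequencies $a_\eta=\sum_k\eta_kq^k$ and $b_\eta=\sum_k\eta_kq^{m+1-k}$. Both frequencies are nonzero, so the margins are uniform. Let $\Delta,D,R$ refer to this pair. Termwise integration gives

$$E_\theta R=\frac1{4\pi^4}\sum_{\eta\ne0}\frac{4^{-|\eta|}}{(a_\eta b_\eta)^2},\qquad E_\theta E\{\Delta(U,U')\}=-\frac1{4\pi^2}\sum_{\eta\ne0}\frac{4^{-|\eta|}}{a_\eta b_\eta}.$$

The $2m$ terms with $|\eta|=1$ have $a_\eta b_\eta=q^{m+1}$, and all others have $|a_\eta b_\eta|\ge q^{m+2}/4$. By Jensen's inequality, $\liminf_{q\to\infty}E_\theta D/E_\theta R\ge m/8$. Since $m$ is arbitrary, $D/R$ is unbounded.

## 4 Discussion

Under Assumptions 1 and 2, the null limit of $N^{1/2}T_{n,p}/S$ follows from a count of overlapping indices, a bivariate inequality and the martingale central limit theorem. The only case left open is the failure of (2.6). By (2.5), this would require a covariate to depend, on average, on exponentially many others along a subsequence of $n$.

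The example in Section 3.3 does not rule out $\mathcal D\le C\mathcal R$ for the full sums, which include the diagonal pairs. We have neither proved nor disproved this inequality. It would remove (2.6) from Theorem 1 with no other change to the proof.

## REFERENCE

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Cham: Springer.

Billingsley, P. (1995). *Probability and Measure*, 3rd ed. New York: Wiley.

Blum, J.R., Kiefer, J., and Rosenblatt, M. (1961). "Distribution free tests of independence based on the sample distribution function." *The Annals of Mathematical Statistics*, **32**, 485–498.

Halász, G. (1981). "On Roth's method in the theory of irregularities of point distributions." In *Recent Progress in Analytic Number Theory*, Vol. 2, 79–94. London: Academic Press.

Hall, P. (1984). "Central limit theorem for integrated square error of multivariate nonparametric density estimators." *Journal of Multivariate Analysis*, **14**, 1–16.

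Hoeffding, W. (1948a). "A class of statistics with asymptotically normal distribution." *The Annals of Mathematical Statistics*, **19**, 293–325.

Hoeffding, W. (1948b). "A non-parametric test of independence." *The Annals of Mathematical Statistics*, **19**, 546–557.

Kruskal, W.H. (1958). "Ordinal measures of association." *Journal of the American Statistical Association*, **53**, 814–861.

Li, R., Xu, K., Zhou, Y., and Zhu, L. (2023). "Testing the effects of high-dimensional covariates via aggregating cumulative covariances." *Journal of the American Statistical Association*, **118(543)**, 2184–2194. Our comments and numbering refer to the authors' manuscript and its supplement.

Plackett, R.L. (1954). "A reduction formula for normal multivariate integrals." *Biometrika*, **41**, 351–360.

Zhang, X., Yao, S., and Shao, X. (2018). "Conditional mean and quantile dependence testing in high dimension." *The Annals of Statistics*, **46**, 219–246.

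Zhong, P.S. and Chen, S.X. (2011). "Tests for high-dimensional regression coefficients with factorial designs." *Journal of the American Statistical Association*, **106**, 260–274.

Zhou, T., Zhu, L., Xu, C., and Li, R. (2020). "Model-free forward screening via cumulative divergence." *Journal of the American Statistical Association*, **115**, 1393–1405.

# Supplement

### S.1. Proof of Lemma 1

Almost surely, $\psi(X_{is},X_{js},X_{rs})=f_{is}(U_{rs})-f_{js}(U_{rs})$. The product of the two factors $\psi$ in (2.1) changes sign when $i$ and $j$ are exchanged, and likewise for $k$ and $l$. We may therefore replace $(Y_i-Y_j)(Y_k-Y_l)$ by $4e_ie_k$:

$$T_{n,p}=\frac1{(n)_5}\sum_{(i,j,k,l,r)}e_ie_k(G_{ikr}-G_{ilr}-G_{jkr}+G_{jlr}). \tag{S.1}$$

Thus $T_{n,p}-\widehat T_{n,p}$ is the average over the same tuples of

$$Q_{ijklr}=e_ie_k(G_{ikr}-G_{ilr}-G_{jkr}+G_{jlr}-V_{ik}/2).$$

We have $E(e_i)=0$, and $H_0'$ gives $E\{e_if_{is}(u)\}=0$ for all $s$ and $u$. Hence $Q_{ijklr}$ integrates to zero over $\mathbf z_i$ alone, and also over $\mathbf z_k$ alone. By (2.2) and $E\{f_{js}(u)\}=0$, it integrates to zero over $(\mathbf z_j,\mathbf z_l,\mathbf z_r)$ as well.

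A set of at most two indices omits $i$, omits $k$, or equals $\{i,k\}$. So $Q_{ijklr}$ has conditional mean zero given any set of at most two observations.

Now count overlaps, as in Hoeffding (1948a). Two summands are conditionally independent given their common observations, so they are orthogonal unless they share at least three. Only $O(n^7)$ of the $(n)_5^2$ pairs do so. By (2.2), (2.3) and Assumption 1, each such pair contributes at most $E(Q_{12345}^2)\le25C_0^2\mathcal D$. □

### S.2. Proof of Lemma 2

Write $(U,U')=(U_{1s},U_{1t})$ and drop the subscripts $s,t$. Extend $\Delta$ to $\mathbb R\times[0,1]$ by

$$\Delta(u,v)=\operatorname{cov}\{I(U\le u),I(U'\le v)\}.$$

This function is 1-Lipschitz in each variable, is bounded by $1/4$, and vanishes for $u\notin[0,1]$. If $R=0$, then $\Delta\equiv0$ and $D=0$. Assume therefore that $0<R\le1/16$.

Let $\|\cdot\|$ be the Lebesgue $L^2$ norm on $\mathbb R\times[0,1]$, and let $\|g\|_*^2=E\{g(U,U')^2\}$. Then $R=\|\Delta\|^2$ and $D=\|\Delta\|_*^2$. Let $\varphi_\tau$ be the centered normal density with variance $\tau$. Convolving in the first variable, set

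$$\Delta_\tau=\varphi_\tau*\Delta,\qquad g_\tau(a,v)=\partial_a\Delta_\tau(a,v)=\operatorname{cov}\{\varphi_\tau(a-U),I(U'\le v)\}.$$

For fixed $a$, the function $g=g_\tau(a,\cdot)$ is Lipschitz and vanishes at $0$ and $1$, so $\int_0^1g^2\,dg=0$. Written out, this identity is

$$E\{\varphi_\tau(a-U)g_\tau(a,U')^2\}=E\{\varphi_\tau(a-U)\}\int_0^1g_\tau(a,v)^2dv. \tag{S.2}$$

The first factor on the right is at most one, since $U$ is uniform.

We combine (S.2) with two standard heat-flow computations, the reverse Poincaré inequality and the energy identity (see Bakry et al., 2014). The heat equation gives $\partial_\tau(\Delta_{2\tau})=\varphi_\tau'*g_\tau$. Since $\int(\varphi_\tau')^2/\varphi_\tau=1/\tau$, the Cauchy–Schwarz inequality and (S.2) yield

$$\|\partial_\tau(\Delta_{2\tau})\|_*^2\le\frac1\tau\int_{\mathbb R}E\{\varphi_\tau(a-U)g_\tau(a,U')^2\}\,da\le\frac{\|g_\tau\|^2}{\tau}.$$

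Integration by parts gives $\partial_\tau\|\Delta_\tau\|^2=-\|g_\tau\|^2$, so $\int_0^\infty\|g_\tau\|^2d\tau\le R$. By the Minkowski and Cauchy–Schwarz inequalities,

$$\|\Delta_{2R}-\Delta_2\|_*\le\int_R^1\tau^{-1/2}\|g_\tau\|\,d\tau\le\{R\log(1/R)\}^{1/2}.$$

It remains to bound the two ends. The Lipschitz property gives $|\Delta-\Delta_{2R}|\le(2R)^{1/2}$. Jensen's inequality and $\varphi_2\le1$ give $\Delta_2(u,v)^2\le\int\Delta(a,v)^2da$, so $\|\Delta_2\|_*^2\le R$ because $U'$ is uniform. Since $\log(1/R)>2$,

$$D^{1/2}\le R^{1/2}\left[\sqrt2+\{\log(1/R)\}^{1/2}+1\right]\le3\{R\log(1/R)\}^{1/2}.$$

Finally, sum over the $pd$ dependent pairs. Concavity of $x\log(1/x)$ and $\mathcal R\ge p/90$ give (2.5). □

### S.3. Proof of Theorem 1

By Lemma 1, (2.4) and (2.6),

$$N\,E(T_{n,p}-\widehat T_{n,p})^2/S^2\le C\mathcal D/(n\mathcal R)\to0.$$

It thus suffices to treat $\widehat T_{n,p}$, for which we follow Hall (1984). Put $H_{ij}=e_ie_jV_{ij}/(2S)$ and $Z_i=\sum_{j<i}H_{ij}$. Then $E(H_{12}^2)=1$, and $E(H_{12}\mid\mathbf z_2)=0$ by (2.2) and $H_0'$. So the $Z_i$ are martingale differences, and

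$$N^{1/2}\widehat T_{n,p}/S=N^{-1/2}\sum_iZ_i.$$

Let $v_i=E(Z_i^2\mid\mathbf z_1,\ldots,\mathbf z_{i-1})$. The martingale central limit theorem (Billingsley, 1995, Theorem 35.12, with Lyapunov's condition) gives a standard normal limit provided that

$$N^{-2}\sum_iE(Z_i^4)\to0\qquad\text{and}\qquad N^{-1}\sum_iv_i\to1\ \text{ in probability}. \tag{S.3}$$

Assumptions 1 and 2 give $E(H_{12}^4)=o(n)$. Given $\mathbf z_i$, the variable $Z_i$ is a sum of independent centered terms. Hence $E(Z_i^4)\le3n^2E(H_{12}^4)=o(n^3)$, which proves the first condition.

For the second, let $\Gamma_{jk}=E(H_{0j}H_{0k}\mid\mathbf z_j,\mathbf z_k)$, where $\mathbf z_0$ is a further independent copy. With $w_i=E(e_i^2\mid\mathbf x_i)\le C_0$,

$$(2S)^4E(\Gamma_{12}^2)=E(w_1w_2w_3w_4V_{13}V_{32}V_{24}V_{41})\le C_0^4\,E(V_{13}V_{32}V_{24}V_{41}).$$

To justify the inequality, condition on $\mathbf x_1,\mathbf x_2$. The factor multiplying $w_1w_2$ then becomes a square, so $w_1w_2$ may be replaced by $C_0^2$. Conditioning on $\mathbf x_3,\mathbf x_4$ removes $w_3w_4$ in the same way. Assumption 2 now gives $E(\Gamma_{12}^2)\to0$.

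Since $E(\Gamma_{jk}\mid\mathbf z_j)=0$ for $j\ne k$, the terms of

$$v_i=\sum_{j<i}\Gamma_{jj}+2\sum_{j<k<i}\Gamma_{jk}$$

are uncorrelated. Hence $E(v_i)=i-1$ and, uniformly in $i$,

$$\operatorname{var}(v_i)\le nE(H_{12}^4)+2n^2E(\Gamma_{12}^2)=o(n^2).$$

By Minkowski's inequality, $N^{-1}\sum_iv_i$ has standard deviation $o(1)$. Its mean is one, so (S.3) holds.

We finish with the sufficient conditions for (2.6). Case (a) follows from (2.5), and $m$-dependence gives $d\le2m+1$. In case (b), a density bound $L$ gives $\mathcal D\le\max(L,3)\mathcal R$.

In case (c), let $\rho$ be the correlation parameter of a pair. The derivative in $\rho$ of the standard bivariate normal distribution function is its density (Plackett, 1954), so $|\Delta_{st}|\le\arcsin|\rho|/(2\pi)\le|\rho|/4$. The formula for Spearman's correlation (Kruskal, 1958) states that $\iint\Delta_{st}=\arcsin(\rho/2)/(2\pi)$, so $R_{st}^{1/2}\ge|\rho|/(4\pi)$. Thus $\mathcal D\le\pi^2\mathcal R$. □

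### S.4. Proof of Theorem 2

Here $p^2/\mathcal R=o(n^2)$, so (2.5) gives $\mathcal D=O(\mathcal R\log n)$. Theorem 1 therefore applies, and it suffices to show that $S_{n,p}/S\to1$ in probability.

Since $n^{-1}\sum_j\psi(X_{1s},X_{js},X_{rs})=I(\widehat U_{1s}<\widehat U_{rs})-\widehat U_{rs}$, the average

$$n^{-3}\sum_{j,l,r=1}^n\psi(X_{1s},X_{js},X_{rs})\,\psi(X_{2s},X_{ls},X_{rs})$$

is a Riemann sum of mesh $1/n$ for

$$\int_0^1\{I(\widehat U_{1s}<u)-u\}\{I(\widehat U_{2s}<u)-u\}\,du=K_1(\widehat U_{1s},\widehat U_{2s})/2.$$

The integrand has total variation at most four, so the error is $O(1/n)$. Restricting the average to distinct $j,l,r\ge3$ costs another $O(1/n)$. Summing over $s$, we obtain

$$\widehat V_{12}/2=\frac1{(n-2)_3}\sum_{(j,l,r):\ j,l,r\ge3}(G_{12r}-G_{1lr}-G_{j2r}+G_{jlr})+O(p/n),$$

with a deterministic error bound. Given $\mathbf x_1,\mathbf x_2$, the summands have mean $V_{12}/2$, and those with disjoint triples are independent. A fraction $O(1/n)$ of the pairs of triples overlap. Therefore

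$$E(\widehat V_{12}-V_{12})^2\le C(\mathcal D/n+p^2/n^2)=o(S^2). \tag{S.4}$$

For an array $(A_{ij})$, write $|A_{ij}|_n^2=(n)_2^{-1}\sum_{(i,j)}A_{ij}^2$. Let $b_i=1+|e_i|$ and $\bar e=\overline Y-E(Y)=o_P(1)$. On the event $|\bar e|\le1$, the triangle inequality gives

$$\Big|\,2c_n^{1/2}S_{n,p}-2S\,|H_{ij}|_n\Big|\le|b_ib_j(\widehat V_{ij}-V_{ij})|_n+|\bar e|\,|b_ib_jV_{ij}|_n.$$

The right side is $o_P(S)$ by Assumption 1, (2.4) and (S.4). Finally, $|H_{ij}|_n^2$ has mean one and variance at most $CE(H_{12}^4)/n\to0$. Since $c_n\to1$, it follows that $S_{n,p}/S\to1$ in probability. □
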